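# Bandits with Concave Aggregated Reward and Adversarial Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with concave aggregated reward (BCAR), actions generate hidden values in $[0,1]$, and the agent observes only the exact increments of an unknown nonnegative, nondecreasing, concave function $f$ of their sum. Known guarantees require finitely many arms with i.i.d. values. We allow adversarial values and arbitrary action spaces. If a fixed policy has total mean value $V$ over a known horizon $T$, our algorithms earn at least $(1-\Gamma/V)f(V)$ with high probability.

For $K$ arms we obtain $\Gamma=\tilde O(\sqrt{KT})$ with no further assumption, which is optimal up to logarithms. For every bandit problem whose mean functions can be scaled down, we turn any learner with high-probability regret $D\sqrt n$ in $n$ rounds (against adaptive adversaries, with Bernoulli feedback) into a BCAR algorithm. We get $\Gamma=\tilde O(\sigma D\sqrt T)$ when, for a known $\sigma$, every long stretch of rounds admits a policy of average value about $1/\sigma$ or more. Without this condition we get $\Gamma=\tilde O(D^{2/3}T^{2/3})$, and the exponent of $T$ cannot be improved in general.

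## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent picks one action per round and learns only the outcome of that action. The theory covers adversarial outcomes [Auer *et al.*, 2002], contexts, and linear, combinatorial and continuous action spaces. Most of it assumes that outcomes add up. An advertiser looking for new customers faces something else. Each exposure is worth less than the previous one, the rate of decline is unknown, and only the marginal gain is visible.

Yu *et al.* [2024] modelled this situation as BCAR. For $K$ arms with i.i.d. values, they gave a regret bound of $\tilde O(K^{1/3}T^{-1/3})\mathrm{OPT}$ in the *fundamental case*. In the *parametric case*, where the best mean is known to be at least $1/\sigma$, they gave $\tilde O(\sigma K^{1/2}T^{-1/2})\mathrm{OPT}$. They asked for a lower bound in the fundamental case, and for extensions to budgets and to combinatorial and $d$-dimensional action sets.

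Behind these questions lies a general one: how much harder does an unknown concave aggregator make a bandit problem that we already know how to solve? We study it in a model where the quality of each action may change arbitrarily over time. To our knowledge, no guarantee was known in this model even for two arms.

**Challenges.** (1) *Low regret on the observed rewards is not enough.* Suppose only arm 1 has value 1 in the first $T/4$ rounds, and only arm 2 has value 1 afterwards. Let $f$ have slope 1 up to $T/4$ and slope $1/4$ beyond. Always pulling arm 1 has no regret on the reward sequence it faces, yet it earns $T/4$ while arm 2 earns $3T/8$. (2) *The scale is hidden.* Rewards may fall because $f$ has flattened or because the values are temporarily low. (3) *The aggregator destroys structure.* Rewards are not linear in the action even when mean values are.

**Contributions.** We assume a known horizon and exactly observed rewards. Each result bounds the *gap* $\Gamma$ described in the abstract.

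1. For $K$ arms with adversarial values we obtain $\Gamma=\tilde O(\sqrt{KT})$, which is optimal up to logarithms. With contexts and $N$ policies the bound is $\tilde O(\sqrt{KT\log N})$ (Theorem 2).
2. Take any problem closed under scaling down, with a learner of high-probability regret $D\sqrt n$ against adaptive adversaries under Bernoulli feedback. A black-box reduction gives $\Gamma=\tilde O(\sigma D\sqrt T)$ in $\sigma$-active environments, an adversarial form of the parametric case with $\sigma$ known (Theorem 3). For constant $\sigma$, concave aggregation therefore costs only logarithmic factors over the learner's bound.
3. For the same problems without activity, we obtain $\Gamma=\tilde O(D^{2/3}T^{2/3})$ (Theorem 4). Some problems with $D=O(\log T)$ require $\Gamma=\Omega(T^{2/3})$ (Theorem 5).

Section 6 applies the reduction to linear, combinatorial and Lipschitz bandits. We do not treat budgets.

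## 2 Problem Formulation and Preliminaries

A *bandit problem* has an action set $\mathcal A$, a class $\Pi$ of policies mapping contexts to actions, and a family $\mathcal M$ of pairs $(x,\mu)$. Here $x$ is a context and $\mu:\mathcal A\to[0,1]$ is a mean function. We assume *closure under scaling down*: if $(x,\mu)\in\mathcal M$ and $\lambda\in[0,1]$, then $(x,\lambda\mu)\in\mathcal M$. Without contexts, $\Pi=\mathcal A$. All spaces are standard Borel and all maps are measurable.

An unknown nondecreasing concave function $f:[0,\infty)\to[0,\infty)$ is fixed. Let $S_0=0$. Each round $t=1,\dots,T$ proceeds as follows.

- The environment chooses $(x_t,\mu_t)\in\mathcal M$ and reveals $x_t$. It may randomize and may use everything that happened before round $t$.
- The agent chooses $a_t$. A hidden *value* $v_t\in[0,1]$ with conditional mean $\mu_t(a_t)$ is generated, and $S_t=S_{t-1}+v_t$.
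- The agent observes the *reward* $r_t=f(S_t)-f(S_{t-1})$.

**Regret.** Fix a comparator $\pi\in\Pi$ before the game. Write $\mu_t^*=\mu_t(\pi(x_t))$ and $V=\sum_t\mu_t^*$.

**Definition 1.** *An algorithm has* gap $\Gamma$ *if, for every $f$, environment and $\pi$, with probability at least $1-1/T$,*
$$f(S_T)\ge(1-\Gamma/V)f(V).$$
*The requirement is void when $V\le\Gamma$.*

If the pairs $(x_t,\mu_t)$ are fixed in advance, Jensen's inequality shows that following $\pi$ throughout earns at most $f(V)$ in expectation. Taking the best $\pi$ then gives $\mathbb E[\mathcal R(T)]/\mathrm{OPT}\le(\Gamma+1)/V$, where OPT is the expected reward of the best policy and $\mathcal R(T)$ is the shortfall. In the i.i.d. model $V=\mu^*T$, and $f(V)$ bounds the expected reward of every strategy. For adaptive environments, $V$ refers to the realized sequence.

Let $T\ge2$, $Q=\lceil\log_2T\rceil$ and $\ell=C_0\ln T$, where $C_0$ is a large absolute constant. The notation $\tilde O$ hides factors polylogarithmic in $T$, $K$ and $d$.

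**Definition 2.** *In the* ordinary game *the agent observes a bit $y_t\sim\mathrm{Ber}(\mu_t(a_t))$ instead of $r_t$. A* base learner *maps its history of contexts, actions and bits, together with the current context, to a distribution over actions. It has* coefficient $D\ge\sqrt\ell$ *if, for every environment, $\pi$ and $n\le T$,*
$$\Pr\Big[\sum_{t\le n}\big(\mu_t^*-\mu_t(a_t)\big)>D\sqrt n\Big]\le e^{-\ell}.$$

The coefficient may depend on $T$, so rates slower than $\sqrt n$ are covered.

**Definition 3.** *An environment is* $\sigma$-active*, for $\sigma\ge1$, if one can fix in advance a policy $\pi_I$ for each interval $I$ of rounds so that, almost surely,*
$$\sum_{t\in I}\mu_t(\pi_I(x_t))\ge|I|/\sigma-\sqrt T.$$

For example, an i.i.d. instance without contexts is $\sigma$-active if some action has mean at least $1/\sigma$. Ordinary lower bounds transfer to active environments.

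**Theorem 1.** *Suppose $\mathcal M$ is also closed under $\mu\mapsto(1+\mu)/2$. If an algorithm has gap $\Gamma$ in all 2-active environments, then the ordinary game has a strategy with expected regret at most $2\Gamma+1$ against each policy. In particular, $2\le K\le T$ arms require $\Gamma+1=\Omega(\sqrt{KT})$.*

*Proof.* Run the algorithm with $f(x)=x$ and $v_t=(1+y_t)/2$. This environment is 2-active, and its $V-S_T$ equals half of the ordinary quantity $\sum_t(\mu_t^*-y_t)$. The last claim follows from the $\Omega(\sqrt{KT})$ regret lower bound of Auer *et al.* [2002]. □

**Logarithmic rewards.** Subtracting $f(0)$ only strengthens Definition 1, so we assume $f(0)=0$ and $f\not\equiv0$. Then $F=\ln f$ is concave on $(0,\infty)$. The agent knows $f(S_t)=\sum_{s\le t}r_s$, so it can compute
$$\rho_t=F(S_t)-F(S_{t-1}),$$
with $\rho_t=0$ when $S_{t-1}=0$. Define the hidden *slope* $w_t$ as the right derivative of $F$ at $S_{t-1}$, with $w_t=\infty$ when $S_{t-1}=0$. It is nonincreasing and is determined before round $t$. When $S_{t-1}>0$, concavity gives
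$$w_t\le 1/S_{t-1},\qquad 0\le w_tv_t-\rho_t\le w_t-w_{t+1}.\tag{1}$$

**Lemma 1.** *Let $\Gamma_1\ge0$ and $\Gamma_2>0$. If $V-S_T\le\Gamma_1+\Gamma_2/(Tw_{T+1})$, then $f(S_T)\ge(1-(\Gamma_1+\Gamma_2)/V)f(V)$. The hypothesis holds with $\Gamma_1=0$ and $\Gamma_2=1$ whenever $w_{T+1}\le T^{-2}$.*

*Proof.* We may assume $V'=V-\Gamma_1>0$, which forces $S_T>0$. Concavity gives
$$F(V')-F(S_T)\le w_{T+1}(V'-S_T)\le\Gamma_2/T\le\Gamma_2/V,$$
and also $f(V')\ge(V'/V)f(V)$. Combine the two. The last claim follows from $V\le T$. □

**Lemma 2.** *Let $0<w_t<\infty$ on an interval $I$, and let $\Delta\ge0$. If $\sum_{t\in I'}w_td_t\le\Delta$ for every suffix $I'$ of $I$, then $\sum_{t\in I}d_t\le\Delta/\min_Iw_t$.*

*Proof.* The nondecreasing sequence $1/w_t$ is a nonnegative combination of suffix indicators, with total coefficient $1/\min_Iw_t$. □

**Concentration.** Let $\mathbb E_t$ condition on the past and on the environment's move in round $t$. Call an event *likely* if it fails with probability at most $T^{O(1)}e^{-\ell}$. Each proof intersects $T^{O(1)}$ likely events, so for large $C_0$ they hold together with probability at least $1-1/T$. For adapted $X_t$, the exponential Markov inequality makes each of the following likely, simultaneously for all intervals $I$.

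- **(C1)** If $\mathbb E_te^{X_t}\le1$, then $\sum_IX_t\le\ell$.
- **(C2)** If $X_t\in[0,b]$, then $\sum_I\mathbb E_tX_t\le2\sum_IX_t+2b\ell$ and $\sum_IX_t\le2\sum_I\mathbb E_tX_t+b\ell$.
- **(C3)** If $X_t\in[0,b]$, then $|\sum_I(X_t-\mathbb E_tX_t)|\le b\sqrt{|I|\ell}$.

| Notation | Description |
|---|---|
| $v_t,\ S_t$ | hidden value and its running sum |
| $\mu_t^*,\ V$ | comparator's mean value and its total |
| $\rho_t,\ w_t$ | observed increment and hidden slope of $\ln f$ |
| $\Gamma,\ D$ | gap, and coefficient of the base learner |

Table 1: Main notation.

## 3 Fundamental Case

Here there are $K$ actions with unrestricted means, and $\Pi$ consists of $N$ policies including the $K$ constant ones. The $K$-armed problem is the case $N=K$. In this section $\ell=C_0\ln(NT)$.

**Key idea.** By Lemma 2 we need small regret on suffixes, measured in units of the unknown current slope. We run fixed-share exponential weights on $\rho_t$, with a single learning rate for all small scales. This rate is very aggressive when the slope $w$ is large. However, the agent can collect only $O(1/w)$ value before the slope halves, which keeps the second-order term small.

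Exploration must still adapt. We tie it to a cap that decays like $1/u$ when $u$ rounds have passed since the last large reward. This decay wastes little if the slope has fallen, and misses little if it has not.

> **Algorithm 1: Cap-BCAR**
>
> Set $\eta=\sqrt{T\ell/K}$ and $B=8K\eta$. The *scales* are $1,\frac12,\dots,2^{-Q}$. Keep one *table*, a distribution on $\Pi$ that starts uniform, for each possible value of $\eta_t$. In round $t$:
>
> 1. A scale $c$ is *on* if $c=2^{-Q}$, or if $\rho_s>c/2$ for some $s<t$ with $t-s\le\max\{B,1/c\}$. The *cap* $m_t$ is the largest scale that is on.
> 2. Set $\eta_t=\eta/\max\{1,Bm_t\}$ and $\gamma_t=2\eta_tm_t$. Let $q$ be the table for $\eta_t$, and let $q_t(a)$ be its mass on policies that choose $a$ at $x_t$.
> 3. Draw $a_t$ from $P_t(a)=(1-K\gamma_t)q_t(a)+\gamma_t$.
> 4. Set $\tilde\rho_t=\min\{\rho_t,m_t\}$, $u_t=\eta_t\tilde\rho_t/P_t(a_t)$ and $z_t(a)=-\mathbf 1[a=a_t]\ln(1-u_t)$.
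> 5. With $W_t=\sum_{\pi'}q(\pi')e^{z_t(\pi'(x_t))}$, update $q(\pi')\leftarrow(1-\frac1T)q(\pi')e^{z_t(\pi'(x_t))}/W_t+\frac1{NT}$.

We assume $B\le T$, since otherwise Theorem 2 below is void. The definitions give
$$u_t\le\tfrac12,\qquad K\gamma_t\le\tfrac14\min\{1,Bm_t\},\qquad \frac1{\gamma_t}\le\frac{\max\{B,1/(2m_t)\}}{\eta}\le\frac T\eta.\tag{2}$$

Divide time into hidden *stages*:
$$I_k=\{t:2^{-k-1}<w_t\le2^{-k}\}\quad(0\le k<Q),\qquad I_Q=\{t:w_t\le2^{-Q}\}.$$
Each stage is an interval.

**Lemma 3.** *It is likely that, for every $k$ and every interval $I\subseteq I_k$,*
$$\sum_{t\in I}w_t(\mu_t^*-v_t)\le12QB\,2^{-k}.$$

*Proof.* Put $c=2^{-k}$, $a_t^*=\pi(x_t)$ and $\tilde g_t=\mathbb E_t[\tilde\rho_t\mid a_t=a_t^*]$.

*Step 1: regret on the clipped rewards.* Take any interval $H$. Let $U\subseteq H$ be the rounds that use the table of rate $\eta'$, and set
$$\zeta=\max_UK\gamma_t\le\tfrac14,\qquad G_U=\sum_U\rho_t,\qquad Z=\max_{\pi'}\sum_Uz_t(\pi'(x_t)).$$
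Table entries always lie in $[1/(NT),1]$. Hence
$$Z\le\sum_U\ln W_t+\ln(NT)+2\le\sum_U\ln W_t+\ell.$$
We have $W_t-1=q_t(a_t)u_t/(1-u_t)$, as well as $\eta'\tilde\rho_t\le\gamma_t/2$ and $u_t\le z_t(a_t)$. Therefore
$$\ln W_t\le\frac{\eta'\tilde\rho_t(1+2u_t)}{1-\zeta}\le(1+2\zeta)\eta'\rho_t+\frac{2\zeta}Kz_t(a_t).$$
The constant policies belong to $\Pi$, so $\sum_Uz_t(a_t)\le KZ$. Solving for $Z$ gives $Z\le(1+8\zeta)\eta'G_U+2\ell$.

Next, $\mathbb E_te^{-z_t(a_t^*)}=1-\eta_t\tilde g_t\le e^{-\eta_t\tilde g_t}$. By (C1), it is likely that $\eta'\sum_U\tilde g_t\le Z+\ell$ for all intervals and tables.

Let $\bar m=\max_Hm_t$. The values $1/\eta'$ of the tables used in $H$ sum to at most $(1+2B\bar m)/\eta$, and $\ell/\eta=B/(8T)$. Summing over tables and using (2),
$$\sum_H\tilde g_t-G_H\le2B\bar m\,G_H+\frac{3B}{8T}(1+2B\bar m).\tag{3}$$

*Step 2: the cap forgets quickly.* First, $G_{I_k}\le3$. For $k<Q$, (1) gives $S_{t-1}<2/c$ throughout $I_k$, so the stage collects value at most $2/c+1$. For $k=Q$, we have $G_{I_k}\le cT\le1$.

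Let $t_0$ be the first round of $I_k$. Since $\rho_s\le c$ for $s\ge t_0$, a scale above $c$ can be on only because of a round before $t_0$. Hence
$$m_t\le\max\{c,1/(t-t_0)\}\qquad\text{whenever }t-t_0\ge B.$$
Split the rounds of $I$ with $t-t_0\ge B$ into at most $Q$ intervals $H$, on each of which $2^i\le t-t_0<2^{i+1}$ for some $i$. On such an interval,
$$\bar m\le\max\{c,\min\{2^{-i},1/B\}\},\qquad G_H\le\min\{3,c2^i\}.$$
So $\bar mG_H\le3c$. Using $1/T<2c$ and $B\le T$, the right side of (3) is at most $9Bc$.

*Step 3: clipping loses little.* Call $t$ a *violation* if $w_t\le1$ and $\rho_t>m_t$. A violation with cap $m$ turns the scale $2m$ on for the next $\max\{B,1/(2m)\}$ rounds. So there are at most $2T/\max\{B,1/(2m)\}$ violations with cap $m$. By (2), the sum of $1/\gamma_t$ over all violations is at most $2QT/\eta$.

For rounds with $w_t\le c$, define
$$X_t=\mathbf 1[a_t=a_t^*]\,\frac{w_tv_t-\tilde\rho_t}{P_t(a_t^*)}\in[0,cT/\eta],$$
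and let $X_t=0$ in other rounds. By (1),
$$w_tv_t-\tilde\rho_t\le w_t-w_{t+1}+c\,\mathbf 1[t\text{ is a violation}].$$
Thus $\sum_tX_t\le c(2Q+1)T/\eta$. On $I_k$ we have $\mathbb E_tX_t=w_t\mu_t^*-\tilde g_t\ge0$. By (C2), it is likely that these terms sum to at most $4c\ell T/\eta=Bc/2$.

*Conclusion.* The rounds with $t-t_0<B$ contribute at most $2Bc$ to the claimed sum. On the others, use $\rho_t\le w_tv_t$ together with Steps 2 and 3. The total is at most $(2+9Q+\frac12)Bc\le12QBc$. □

**Theorem 2.** *With $K$ actions and $N$ policies including the constant ones, Cap-BCAR has gap*
$$\Gamma=O\big(\sqrt{KT\log(NT)}\,\log^2T\big)$$
*in every environment.*

*Proof.* Rounds with $w_t>1$ have $S_{t-1}<1$, so they collect total value less than 2. Also $\mathbb E_tv_t\ge(\eta/T)\mu_t^*$ by (2). By (C2), it is likely that the comparator's total on these rounds is at most $(4+2\ell)T/\eta\le B$.

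By Lemmas 2 and 3, each stage $k<Q$ adds at most $24QB$ to $V-S_T$. Stage $Q$ adds at most $12QB/(Tw_{T+1})$. Lemma 1 finishes the proof. □

For $N=K$ this matches Theorem 1 up to logarithms. On i.i.d. instances it gives a regret ratio of $\tilde O(\sqrt{K/T}/\mu^*)$ without any knowledge of $\mu^*$.

## 4 Parametric Case

We now take an arbitrary problem with a base learner of coefficient $D$. We know nothing about how the learner works, so it must be given feedback that really comes from $\mathcal M$.

**Key idea.** We first wrap the learner so that its regret is small on every interval. We then feed it randomly rounded rewards. The real interaction turns out to have bounded likelihood ratio with respect to an ideal one in which the nonlinearity is absent. Finally, activity lets us follow the slope to within a factor $O(\sigma)$.

> **Algorithm 2: Tracker** (horizon $n\le T$)
>
> Let $M=2^J$ be the least power of two with $M^2\ge n$. Set $\eta=1/(4M)$, $\theta=5D\sqrt\ell$, $p_j=2^j\eta$ and $p=\sum_{j=0}^Jp_j<\frac12$. Level $j\in\{0,\dots,J\}$ cuts time into *windows* of $2^jM$ rounds. It holds one copy of the base learner and a log-weight $h(j)$, initially 0. In round $t$:
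>
> 1. Let $q_t(j)\propto e^{h(j)}$. With probability $p_j$, select level $j$ and *train* it. With probability $1-p$, select $j\sim q_t$ and train no level.
> 2. Draw $a_t$ from the current distribution of the selected copy and observe $y_t$. Only a trained copy records the round.
> 3. For all $j$, set $z_t(j)=2^{-j}(y_t\mathbf 1[j\text{ is trained}]-\eta)$. With $\Lambda_t=\ln\sum_jq_t(j)e^{z_t(j)}$, add $z_t(j)-\Lambda_t$ to $h(j)$.
> 4. If $h(j)<-2\theta$, the copy is *killed*. If it is killed or its window ends, replace it by a fresh copy with $h(j)=0$.

**Lemma 4.** *Fix a round $s$ and any history before it, with arbitrary bits. Suppose that from round $s$ on the bits come from an ordinary game. Then it is likely that, for all intervals $I\subseteq[s,n]$,*
$$\sum_{t\in I}\big(\mu_t^*-\mu_t(a_t)\big)\le R(n):=250D\ell^{3/2}\sqrt n.$$

*Proof.* Step 3 preserves $\sum_je^{h(j)}$, and each replacement adds at most 1 to this sum. So at all times
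$$-2\theta-2\le h(j)\le\ln((J+1)(n+1))\le\ell.$$
Let $g_t(j)$ be the mean of $\mu_t$ under the distribution of copy $j$, and let $\bar g_t=\sum_jq_t(j)g_t(j)$. Define
$$\phi(I)=\sum_I(\eta\mu_t^*-\Lambda_t),\qquad\psi_j(I)=\sum_I(\eta\mu_t^*-z_t(j)).$$

*Step 1: good events.* From $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb E_te^{z_t(j)}\le e^{\eta g_t(j)}$. Hence $\mathbb E_te^{\Lambda_t}\le e^{\eta\bar g_t+\eta^2}$. By (C1), it is likely that for all $I$ and $j$,
$$\eta\sum_I(\mu_t^*-g_t(j))\le\psi_j(I)+\ell,\qquad\eta\sum_I(\mu_t^*-\bar g_t)\le\phi(I)+\ell+1.\tag{4}$$

We claim it is also likely that
$$\psi_j(I)\le\theta\tag{5}$$
whenever $I$ is an initial part of the life of a level-$j$ copy born at or after round $s$.

The training rounds of such a copy form an ordinary game, whose environment simulates everything else. Let $U\subseteq I$ be the training rounds, and note that $\eta|I|\le2^j/4$. Three bounds are likely:

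- Definition 2 and (C3) give $\sum_U(\mu_t^*-y_t)\le2D\sqrt{|U|}$.
- (C2) gives $|U|\le4^j/2+\ell$.
- (C1) and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $\eta\sum_I\mu_t^*\le2^{-j}\sum_U\mu_t^*+\ell+\frac18$.

Since $\sum_Iz_t(j)\ge2^{-j}\sum_Uy_t-\frac14$, we get $\psi_j(I)\le2D\sqrt{2\ell}+\ell+\frac38\le\theta$.

*Step 2: a killed copy pays for itself.* For $I$ as in (5), $\phi(I)=\psi_j(I)+h$, where $h$ is the copy's log-weight after its last update in $I$. There are two cases.

- If $I$ ends with a kill, then $\phi(I)\le0$ and $\phi(I)+\psi_j(I)\le0$.
- Otherwise, $\phi(I)\le2\theta$ and $\phi(I)+\psi_j(I)\le3\theta$.

An initial part of a window consists of killed lives followed by at most one other piece. So it has $\phi\le2\theta$, provided the window starts at or after $s$.

Now take any interval $I\subseteq[s,n]$. It consists of fewer than $M$ leading rounds, followed by at most $J+1$ initial parts of windows. To see this, repeatedly take the largest window that starts at the current position; the level increases each time. The leading rounds contribute at most $2\eta M\le1$, because $\Lambda_t\ge-\eta$. Therefore
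$$\phi(I)\le\Phi:=2(J+1)\theta+1.$$

*Step 3: the cost of training.* Fix $j$. Let $I'$ be the part of $I$ that belongs to a level-$j$ copy born before $I$ begins. The bounds on $h(j)$ give $\psi_j(I')\le\phi(I')+3\theta$.

The rest of $I$ is a concatenation of initial parts of lives. At most one of these per window does not end with a kill, and there are at most $M/2^j=1/(4p_j)$ windows. By Step 2,
$$p_j\big(\phi(I)+\psi_j(I)\big)\le p_j(2\Phi+3\theta)+\tfrac34\theta.$$
Since $\mathbb E_t\mu_t(a_t)=\sum_jp_jg_t(j)+(1-p)\bar g_t$, (4) yields
$$\eta\sum_I\big(\mu_t^*-\mathbb E_t\mu_t(a_t)\big)\le\sum_jp_j\big(\phi(I)+\psi_j(I)\big)+(1-2p)\phi(I)+\ell+1\le6(J+1)\theta.$$
Finally use $1/\eta\le8\sqrt n$, $J+1\le\ell$ and (C3). □

We now run Trackers inside BCAR. For $c\in(0,1]$, the *$c$-tracker* is fed $y_t\sim\mathrm{Ber}(\min\{1,\rho_t/(2c)\})$. The *blind tracker* is always fed $y_t=0$. A tracker of horizon $n$ may be run on any set $\mathcal T$ of at most $n$ rounds, provided membership of $t$ is decided before $a_t$ is drawn.

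**Lemma 5.** *The following statements are likely.*

*(a) For the $c$-tracker and every interval $I$ on which $w_t\le c$,*
$$\sum_{t\in I\cap\mathcal T}w_t(\mu_t^*-v_t)\le3cR(n).$$

*(b) For the blind tracker and every $t$ with $S_t<1$, we have $\sum_{s\in\mathcal T,\,s\le t}\mu_s^*\le3R(n)+1$.*

*Proof.* (a) Condition on the history before the first round with $w_t\le c$. Define an *ideal* process that differs from the real one in a single respect: from then on, this tracker is fed $\mathrm{Ber}(w_tv_t/(2c))$.

In the ideal process, given the past and $a_t$, the bit has mean $w_t\mu_t(a_t)/(2c)$. The slope is determined in advance, so $(x_t,w_t\mu_t/(2c))\in\mathcal M$ is a legal move in the ordinary game. An environment for that game can simulate all other rounds, and can draw $v_t$ from its conditional law given $a_t$ and $y_t$. So Lemma 4 applies. With (C3), it makes (a) likely in the ideal process.

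Now compare the two laws. By (1), a bit $y_t=1$ is no more probable in the real process than in the ideal one. A bit $y_t=0$ has likelihood ratio
$$\frac{1-\rho_t/(2c)}{1-w_tv_t/(2c)}\le1+\frac{w_tv_t-\rho_t}c\le e^{(w_t-w_{t+1})/c}.$$
All other transition kernels agree, and the product of these ratios telescopes to at most $e$. So the real failure probability is at most $e$ times the ideal one.

(b) Let the ideal process feed $\mathrm{Ber}(v_t/2)$. As above, it is likely there that $\sum_{s\in\mathcal T,s\le t}(\mu_s^*-v_s)\le3R(n)$ for all $t$. On real trajectories with $S_t<1$, the likelihood ratio of the first $t$ rounds is at most $\prod_{s\le t}(1-v_s/2)^{-1}\le e^{S_t}\le e$. Take a union bound over $t$. □

> **Algorithm 3: Track-BCAR**
>
> Set $R=R(T)$ and $L=\lceil20\sigma R\rceil$. Cut time into *blocks* of $L$ rounds. All trackers have horizon $T$.
>
> 1. Run the blind tracker in the first block, then set $c=1$.
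> 2. Run the $c$-tracker. After each block $I$, halve $c$ if $\sum_I\rho_t\le cL/(4\sigma)$.
> 3. If $c<2^{-2Q}$, act arbitrarily until the end.

**Theorem 3.** *Consider any problem closed under scaling down, with a base learner of coefficient $D$. Given $\sigma$, Track-BCAR has gap*
$$\Gamma=O\big(\sigma D\sqrt T\log^{5/2}T\big)$$
*in every $\sigma$-active environment.*

*Proof.* Assume $L\le T$, as otherwise the claim is void. Apply Lemma 5 to every tracker, with comparator $\pi$ and with the policy $\pi_I$ of each block.

*The bound $w_t\le c$ is maintained.* If $S_L<1$, then Lemma 5(b) and activity give $L/\sigma-\sqrt T\le3R+1$, which is false. So $w_{L+1}\le1$ by (1).

Suppose $w_t\le c$ at the start of a full block $I$, and let $w$ be the slope just after the block. By (1), Lemma 5(a) and activity,
$$\sum_I\rho_t\ge\sum_Iw_tv_t-c\ge\sum_Iw_t\mu_t(\pi_I(x_t))-3cR-c\ge\frac{wL}\sigma-5cR\ge\frac{wL}\sigma-\frac{cL}{4\sigma}.$$
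So if the block causes a halving, then $w\le c/2$.

*Each value of $c$ costs little.* A full block that starts with $w_t\le c/(4\sigma)$ always causes a halving. Hence the $c$-tracker plays at most $2L$ rounds with $w_t\le c/(4\sigma)$. Its other rounds form an interval, and Lemmas 2 and 5(a) bound $\sum(\mu_t^*-v_t)$ there by $12\sigma R\le L$.

If $c$ never falls below $2^{-2Q}$, then $V-S_T\le L+3L(2Q+1)$. Otherwise $w_{T+1}\le T^{-2}$. Lemma 1 applies in both cases. □

Suppose the problem meets the closure condition of Theorem 1 and has ordinary minimax regret $\tilde\Omega(D\sqrt T)$. Then Theorem 3 is optimal up to logarithms for each constant $\sigma\ge2$.

## 5 General Case

Without activity, a low reward says nothing about the slope. We therefore train a tracker for every possible slope and let Cap-BCAR choose among them.

Set $\epsilon=(D^2/T)^{1/3}$ and $K=2Q+2$. Keep the blind tracker and the $c$-trackers for $c=1,\frac12,\dots,2^{-2Q}$. Each has horizon $n=\lceil3\epsilon T\rceil$ and is frozen if it exhausts that horizon.

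Create one *meta-arm* per tracker. Whichever meta-arm is pulled, each tracker is run with probability $\epsilon$, these events being disjoint. With the remaining probability $1-K\epsilon$, the action is drawn from the current action distribution of the chosen tracker, whose state does not change. Algorithm 1 selects the meta-arm.

**Theorem 4.** *Consider any problem closed under scaling down, with a base learner of coefficient $D$. This algorithm has gap $\Gamma=\tilde O(D^{2/3}T^{2/3})$ in every environment.*

*Proof.* We may assume that $K\epsilon\le1$ and that $T$ exceeds a constant, since otherwise the claim is void. We have $\epsilon T\ge D^2\ge\ell$, so by (C2) it is likely that no tracker is frozen. Also
$$R(n)/\epsilon=\tilde O(D\sqrt{T/\epsilon})=\tilde O(\epsilon T).$$
By Lemma 1, we may assume $w_{T+1}>T^{-2}$. Then every round has $w_t>1$ or lies in $H_c=\{t:c/2<w_t\le c\}$ for one of the listed values of $c$.

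The rounds with $w_t>1$ have $S_{t-1}<1$. By Lemma 5(b) and (C2), the comparator's total on them is at most $(6R(n)+4+2\ell)/\epsilon=\tilde O(\epsilon T)$.

Fix $c$ with $H_c$ nonempty. Let $g_t$ be the mean value under the $c$-tracker's distribution, and let $Y_t=\mathbf 1[\text{the }c\text{-tracker is run}]\,(\mu_t^*-v_t)$. Lemmas 2 and 5(a) give $\sum_{H_c}Y_t\le6R(n)$. Moreover,
$$\mathbb E_tY_t=\epsilon(\mu_t^*-g_t),\qquad\mathbb E_tY_t^2\le\epsilon.$$
Apply (C1) to $\lambda(\mathbb E_tY_t-Y_t)-\lambda^2\epsilon$ with $\lambda=(\epsilon T)^{-1/2}\le1$. This gives
$$\sum_{H_c}(\mu_t^*-g_t)\le\frac{6R(n)+(\ell+1)\sqrt{\epsilon T}}\epsilon=\tilde O(\epsilon T).$$

The meta-arm of the $c$-tracker has mean at least $g_t-K\epsilon$. The interval $H_c$ lies in one stage of Lemma 3, and here $B=\tilde O(\sqrt T)$. Use that meta-arm as the comparator in Lemma 3 and apply Lemma 2:
$$\sum_{H_c}(g_t-v_t)\le K\epsilon T+24QB\Big(1+\frac1{Tc}\Big).$$
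Since $c\ge w_{T+1}$, summing over $c$ gives
$$V-S_T\le\tilde O(\epsilon T)+\frac{\tilde O(\sqrt T)}{Tw_{T+1}}.$$
Lemma 1 finishes the proof. □

## 6 Evaluation on Specific Problems

We evaluate the reductions analytically. It suffices to give a learner with regret $D_0\sqrt n$ for each known horizon $n\le T$. The same bound then holds at every earlier round, because the environment may switch to $\mu=0$. Restarting with horizons $1,2,4,\dots$ gives coefficient $O(D_0)$. Below, running the analysis with a constant multiple of $\ell$ gives the failure probability that Definition 2 requires.

**Linear Values.** Let $\mathcal A$ be a set of $N$ vectors spanning $\mathbb R^d$, and let the means be linear. High-probability learners are known [Lee *et al.*, 2021]. We include a short analysis because Theorem 5 reuses it.

Write $\Sigma(P)=\mathbb E_{a\sim P}\,aa^\top$. Kiefer and Wolfowitz [1960] give a distribution $\nu$ with $a^\top\Sigma(\nu)^{-1}a\le d$ for all $a\in\mathcal A$. Start from uniform $q_1$ and play $P_t=(1-\gamma)q_t+\gamma\nu$, where $\gamma=2\eta d\le\frac12$. The estimate
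$$\hat g_t(a)=y_t\,a^\top\Sigma(P_t)^{-1}a_t$$
is unbiased for $\mu_t(a)$ and satisfies $|\eta\hat g_t(a)|\le\frac12$. Set $q_{t+1}(a)=q_t(a)/(W_t(1-\eta\hat g_t(a)))$, where $W_t$ normalizes.

Let $\omega_t=\mathbb E_t\sum_aq_t(a)\hat g_t(a)^2$. Then
$$\mathbb E_t[1-\eta\hat g_t(a)]\le e^{-\eta\mu_t(a)},\qquad\mathbb E_tW_t\le1+\eta\langle q_t,\mu_t\rangle+2\eta^2\omega_t.$$
Apply (C1) to both bounds and use that the comparator's weight is at most 1. It is likely that, on every initial segment,
$$\sum_t\big(\mu_t^*-\langle q_t,\mu_t\rangle\big)\le\frac{\ln N+2\ell}\eta+2\eta\sum_t\omega_t.\tag{6}$$
Here $\omega_t\le2d$, and exploration costs at most $\gamma n$. Take $\eta=\sqrt{(\ln N+\ell)/(dn)}$; if this makes $\gamma>\frac12$, the resulting bound is trivial. With (C3) we get $D=O(\sqrt{d\log(NT)})$.

A compact set in $\mathbb R^d$ has a net of size $(dT)^{O(d)}$ on which means are approximated within $1/T$. Theorem 3 therefore gives $\Gamma=\tilde O(\sigma d\sqrt T)$ in $\sigma$-active environments. For constant $\sigma\ge2$ this is optimal up to logarithms on some action sets. This follows from Theorem 1 and the $\Omega(d\sqrt T)$ lower bound of Dani *et al.* [2008], after appending a constant coordinate.

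**Combinatorial Actions.** Let actions be sets of at most $m$ out of $d$ items, with means in $[0,1]$ that are linear in the indicator vector. Then $N\le(d+1)^m$. So $\Gamma=\tilde O(\sigma\sqrt{dmT})$ in $\sigma$-active environments, although the agent sees only one aggregated increment per round.

**Lipschitz Values.** Let the means be 1-Lipschitz on $[0,1]^d$, with $d$ fixed. Treating a grid of about $n^{d/(d+2)}$ points as separate arms gives $D=\tilde O(T^{d/(2d+4)})$. So $\Gamma=\tilde O(\sigma T^{(d+1)/(d+2)})$ in $\sigma$-active environments. By Theorem 1, the exponent is optimal, since it is the ordinary minimax exponent [Bubeck *et al.*, 2011].

**A Problem Where Activity Matters.** The loss in Theorem 4 cannot be avoided by any general reduction.

**Theorem 5.** *For every large $T$ there is a problem with a base learner of coefficient $O(\log T)$ on which every algorithm has gap $\Omega(T^{2/3})$. This holds even for i.i.d. values and linear $f$ of unknown slope.*

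*Proof.* Let $m=\lceil T^{1/3}\rceil$. The arms are $0,\dots,m$, and $\mathcal M$ contains all means with $\mu(i)\le1/m$ for $i\ge1$.

*Base learner.* If $n\le64m^2$, always pull arm 0. The regret is at most $n/m\le8\sqrt n$.

Otherwise run the linear learner on the standard basis, with uniform $\nu$ and $\eta=n^{-1/2}$, so that $\gamma\le4m/\sqrt n\le\frac12$. Switch permanently to arm 0 once $\sum y_t\ge n/m$. Here $\omega_t\le2\sum_a\mu_t(a)\le4$. Up to the switch, (C3) bounds the exploration cost by
$$2\gamma\sum_t\langle P_t,\mu_t\rangle\le2\gamma\big(n/m+1+\sqrt{n\ell}\big)=O(\sqrt{n\ell}).$$
By (6) and (C3), the regret up to the switch is $O(\ell\sqrt n)$. After the switch, regret against arm 0 stops growing. Every other arm totals at most $n/m$, which the learner has already collected up to an error of $\sqrt{n\ell}$.

*Lower bound.* In instance 0, $f(x)=x$, arm 0 has value 1, and all other arms have value 0. In instance $i\ge1$, $f(x)=2mx$, arm 0 has value $1/(2m)$, arm $i$ has $\mathrm{Ber}(1/m)$ values, and all other arms have value 0. For linear $f$, gap $\Gamma$ implies $\mathbb E[V-S_T]\le\Gamma+1$.

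Let $n_i$ be the expected number of pulls of arm $i$ in instance 0. Then $\Gamma+1\ge\sum_{i\ge1}n_i$. We are done if this sum is at least $m^2/4$.

Otherwise $n_i<m/4$ for some $i\ge1$. Instances 0 and $i$ give the same observations until arm $i$ first yields value 1, and this happens with probability at most $n_i/m<\frac14$. So in instance $i$, arm $i$ is pulled at most $n_i+T/4\le T/2$ times in expectation. Every other pull loses at least $1/(2m)$ in mean value. Hence $\Gamma+1\ge T/(4m)$. □

## 7 Related Work

**Bandits with Concave Rewards.** The model is due to Yu *et al.* [2024], whose analysis compares sliding-window averages of arms with fixed means. Agrawal and Devanur [2014] and Do *et al.* [2022] optimize a concave function of accumulated stochastic outcomes, but the function is known and the outcomes are observed. In BCAR a reward depends on the entire past. For general dependence of this kind, sublinear policy regret is impossible [Arora *et al.*, 2012].

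**Bandits with Unknown Scale.** Lykouris *et al.* [2020] let an adversary multiply all means by a common factor, so the best arm is the same in every round. Scale-free adversarial algorithms [Putta and Agrawal, 2022; Chen and Zhang, 2024] bound regret on the observed rewards in terms of their overall magnitude. The example in Section 1 shows that such a bound does not control the aggregated reward.

**The Adversarial MAB Problem.** Algorithm 1 uses fixed share [Herbster and Warmuth, 1998], the exploration scheme of Exp3.S and Exp4 [Auer *et al.*, 2002], and the logarithmic reward estimator of Audibert and Bubeck [2010]. The link between interval regret and monotonically weighted regret, used in Lemma 2, appears for full information in Cesa-Bianchi *et al.* [2012].

**The Non-stationary MAB Problem.** Lemma 4 is an auxiliary tool, and it draws on this literature. Wei and Luo [2021] run copies of a stochastic learner at many time scales. Agarwal *et al.* [2017] and Luo *et al.* [2022] combine adversarial learners, using negative terms in the master's regret to pay for the copies. Liu *et al.* [2025] obtain interval regret for convex bandits, and Zhang [2026] uses interval subroutines to obtain switching regret for finitely many arms. Interval regret alone does not handle the hidden slope or the distortion caused by $f$. These are handled by the decaying cap of Section 3 and by the change of measure in Lemma 5.

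## 8 Conclusion

For $K$ arms, an unknown concave aggregator leaves the rate $\sqrt{KT}$ unchanged up to logarithms, even when values are adversarial. For an arbitrary problem closed under scaling down, a base learner's bound $D\sqrt T$ carries over to $\sigma$-active environments up to a factor $\tilde O(\sigma)$. Without activity, the best general exponent of $T$ is $2/3$.

Several questions remain. We have not optimized the logarithmic factors or the dependence on $\sigma$. We have not determined whether linear problems admit a $\sqrt T$ gap without activity. Budget constraints, unknown horizons and noisy observations of $f$ are also left open.
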